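# Exact spherical separation of random bags with dependent instances in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the maximum margin ball for $m$ labeled bags in $\mathbb R^d$ is a nonconvex problem whose known exact algorithms take time $m^{\Omega(d)}$. Let $d$ be fixed, and let the bags be independent, identically distributed, labeled by a ball, and of size at most $\exp\sqrt{\ln m}$. The instances within a bag may be dependent, and no density or margin is assumed. With $c=1/(8d+24)$, two cases are considered. In the first, instances of any given kind have conditional probability at least $(\ln m)^{-c}$ of appearing with no other positive instance in their bag. In the second, each bag consists of at most $c\log_2\ln m$ independent draws from its own arbitrary law. In both cases $m^{o(1)}$ bags determine the global optimum with high probability. The optimum is found exactly in expected time $m^{1+o(1)}$, and $\mathcal O(m\log m)$ for bounded bag size. Both limits have the right form: under the randomized Exponential Time Hypothesis, time $m^{\Omega(d)}$ is needed at probability $(\ln m)^{-3}$, and also at $\lceil 8\ln\ln m\rceil$ draws.

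*Keywords:* Supervised classification; Multi-instance learning; Global optimization; Helly-type theorems; Randomized algorithms

## 1. Introduction

In multi-instance classification, labels are attached to bags of points of $\mathbb R^d$, and a bag is positive when at least one of its instances is. The standard example is a molecule described by its conformations [10]. The instances of such a bag come from one object, so they are seldom independent.

Plastria, Carrizosa and Gordillo [16] classify a bag by whether it meets a ball, which they choose by margin maximization. They show that an optimal solution is generated by $d+2$ active instances. In fixed dimension this gives an $\mathcal O(n^{d+3})$ enumeration for $n$ instances, which they replace in practice by a heuristic.

The active instances locate the optimum, but they do not prove it optimal. In linear programming they do both, by Helly's theorem, and this is what makes sampling algorithms run in linear time [1,8]. For nonconvex programs the number of constraints needed to fix the optimum has no such bound, and is usually just observed after solving [6].

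One may hope that sampled data behave better. Classical results give efficient approximate learning when all instances are independent and identically distributed [2,3]. Under arbitrary dependence few bags still suffice statistically [17], but computation becomes hard [2]. Doran and Ray [11] proposed an intermediate model, in which bags are latent distributions and negative instances also appear in negative bags. These works concern prediction error rather than exact optimization.

Here we prove a Helly-type theorem for random bags with dependent instances in fixed dimension. It requires a regularity condition that involves no geometry, and bags of size at most $\exp\sqrt{\ln m}$. Either the labels come from a ball, or every instance is of the same class as its bag. With high probability $m^{o(1)}$ of the $m$ bags then prove optimality (Theorem 5), and a near-linear exact algorithm follows (Theorem 6). The condition covers both cases described in the abstract (Theorem 1).

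The reason is not a scarcity of local optima: with two draws per bag there may be $\Omega(m^{(d-1)/2})$ of them for odd $d\ge3$ (Theorem 7). Finally, under the randomized Exponential Time Hypothesis, the admissible dependence cannot be increased beyond a change in the constant $c$ (Theorem 8).

## 2. Formulation of the problem

### 2.1. The optimization problem

The training set consists of $m$ bags $X_i$, each a list of at most $K$ points of $\mathbb R^d$, divided into groups $G_{+1}$ and $G_{-1}$. The problem of [16] is

$$
\begin{aligned}
\max\quad & r_{-1}^2-r_{+1}^2\\
\text{s.t.}\quad & \min_{x\in X_i}\|x-x_0\|^2\le r_{+1}^2\quad(i\in G_{+1}),\\
& \min_{x\in X_i}\|x-x_0\|^2\ge r_{-1}^2\quad(i\in G_{-1}).
\end{aligned}\tag{1}
$$

Put $u=r_{+1}^2-\|x_0\|^2$, $v=r_{-1}^2-\|x_0\|^2$ and $z=(x_0,u,v)\in\mathbb R^D$, where $D=d+2$. The objective becomes $v-u$. At $z$, an instance $x$ is

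$$
\textit{inside}\ \text{ if }\ \|x\|^2-2x^\top x_0\le u,\qquad \textit{outside}\ \text{ if }\ \|x\|^2-2x^\top x_0\ge v.
$$

These are closed halfspaces in $z$, bounded by the *inner* and the *outer* hyperplane of $x$. A point $z$ *satisfies* a positive bag if some instance is inside, and a negative bag if all instances are outside. Otherwise it *violates* the bag.

To obtain a unique optimum we restrict $z$ to the cube $[-M,M]^D$. We call one point *better* than another if $(v-u,z)$ is lexicographically larger. The points better than a given one form a convex set.

Consider the inner hyperplanes of the positive bags, the outer hyperplanes of the negative bags, and the facets of the cube. A *vertex* is a point determined by $D$ of these. The points satisfying a set $R$ of bags form a finite union of polytopes. The best of them, $\operatorname{opt}(R)$, is therefore a vertex, and enumeration finds it in time $\mathcal O((K|R|)^{D+1})$. We write $z^*$ for the optimum of the whole training set.

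As usual in linear programming, algorithms treat $M$ as a symbolic, arbitrarily large number. Vertices depend affinely on $M$, so every comparison has a fixed outcome once $M\ge M_0$, where $M_0$ depends on the data. For such $M$, either $z^*$ solves (1), or its objective grows with $M$ and (1) is unbounded.

In the proofs $M$ is a fixed real number. No bound will depend on it, so we choose it to make the probability of $M<M_0$ negligible, and we ignore that event. Running times count arithmetic operations. Implied constants may depend on $d$, but never on the distribution.

### 2.2. The distribution of the bags

The bags are drawn independently from a distribution $P$, which may depend on $m$. Each instance carries a hidden mark, *witness* or *clutter*, and a bag is positive exactly when it has a witness. A bag with both marks is *mixed*. We assume one of the following.

- **(R)** There is an open ball such that the witnesses are exactly the instances in it.
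- **(U)** No bag is mixed.

Under (R) we have $u<v$ at $z^*$. Under (U) the training set need not be separable.

For a Borel set $V$ of marked instances, let $E(V)$ be the event that the bag is positive with all its witnesses in $V$, or negative with some instance in $V$. This event increases with $V$. Put

$$F(V)=P(E(V)),\qquad F_W(V)=F(W\cup V)-F(W).$$

**Definition 1.** Let $\kappa\ge1$. The distribution is *$\kappa$-regular* if for all $W,V_1,V_2,V$

$$F_W(V_1\cup V_2)\le\kappa\,\big(F_W(V_1)+F_W(V_2)\big),\tag{2}$$

$$P\big(E(V),\ \text{mixed, some clutter in }V\big)\le\kappa\,P\big(E(V),\ \text{not mixed}\big).\tag{3}$$

The following two models motivate this definition.

**Definition 2.** The distribution is *$\kappa$-exposed* if, for every set $V$ consisting only of witnesses or only of clutter,

$$P(\text{some instance is in }V)\le\kappa\,P(\text{some instance is in }V\text{ and no other instance is a witness}).$$

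It is *two-stage* if a bag arises by first drawing an object, which determines a size $n\le K$ and a law on marked instances, and then drawing $n$ instances independently from that law.

Exposure is a two-sided relative of the assumption in [11], and it requires no independence within a bag. In a two-stage distribution the objects and their laws are arbitrary.

**Theorem 1.** *A $\kappa$-exposed distribution is $\kappa$-regular. A two-stage distribution is $2^K$-regular.*

**Proof.** The contribution of negative bags to $F_W(V)$ is the probability of being negative, avoiding $W$ and meeting $V$. This is subadditive in $V$. For (2) it therefore suffices to treat the contribution $F_W^+$ of positive bags.

Suppose $P$ is $\kappa$-exposed. Let $\nu(V)$ be the probability that the bag has exactly one witness and that it lies in $V$. Then

$$\nu(V\setminus W)\le F_W^+(V)\le P(\text{some witness is in }V\setminus W)\le\kappa\,\nu(V\setminus W).$$

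Since $\nu$ is a measure, (2) follows. Exposure applied to the clutter in $V$ gives (3).

Suppose $P$ is two-stage. Both inequalities are linear in $P$, so we may fix the object. Let $\zeta$ be the mass of all clutter under its law, and let $\alpha_V$ and $\beta_V$ be the masses of the witnesses and of the clutter in $V$. Then $F_W^+(V)=g(\alpha_{V\setminus W})$, where

$$g(s)=(\zeta+\alpha_W+s)^n-(\zeta+\alpha_W)^n.$$

This polynomial has nonnegative coefficients and degree $n$. Hence $g(s+t)\le2^n(g(s)+g(t))$, which gives (2).

With $\alpha=\alpha_V$ and $\beta=\beta_V$, the two probabilities in (3) are

$$\sum_{i=1}^{n-1}\binom ni\alpha^i\big(\zeta^{n-i}-(\zeta-\beta)^{n-i}\big)\qquad\text{and}\qquad\alpha^n+\zeta^n-(\zeta-\beta)^n.$$

The factor multiplying $\binom ni$ is at most $\alpha^n$ if $\alpha\ge\zeta$, and at most $\zeta^n-(\zeta-\beta)^n$ otherwise. This gives (3). □

**Remark 1.** Suppose every object of a two-stage distribution yields a negative bag with probability $\zeta^n\ge1/\kappa$. Then the distribution is $\kappa$-exposed, whatever the bag size. Indeed $n\alpha\le\kappa n\alpha\zeta^{n-1}$, and

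$$1-(1-\beta)^n\le1-(1-\beta/\zeta)^n\le\kappa\big(\zeta^n-(\zeta-\beta)^n\big).$$

With a single object one recovers the independent model of [2,3].

## 3. Certificates of optimality

A set $S$ of training bags is a *certificate* if every point of the cube better than $z^*$ violates a bag of $S$, that is, if $\operatorname{opt}(S)=z^*$.

Fix a constant $A$, on which implied constants may also depend. Call an event *likely* if its probability is $1-\mathcal O(m^{-A})$. Throughout this section $K\le\exp\sqrt{\ln m}$, $m$ is large, and

$$L=a\ln m,\qquad k=\Big\lceil\frac{20L}{\ln\ln m}\Big\rceil,\qquad\xi=\frac{\ln\ln\ln m}{\ln\ln m},$$

where the constant $a$ is sufficiently large in terms of $d$ and $A$.

We first deal with the points that violate at most $k$ bags. This needs no regularity. The remaining points will lie in few convex sets, which we then treat geometrically.

### 3.1. Solutions that violate few bags

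Let $q(z)$ be the probability that a random bag is violated at $z$.

**Theorem 2.** *It is likely that there is a set $S_0$ of $m^{\mathcal O(\xi)}$ bags with the following property. Every point of the cube that is better than $z^*$ and satisfies $S_0$ violates more than $k$ bags.*

**Proof.** Put $\pi=k/L$ and $T=\lceil Le^{8k}\rceil$, so that $\pi\le1/4$ and $T=m^{o(1)}$. Remove each bag with probability $\pi$, independently of the other removals and of the data. Let $J$ be the set of removed indices. It is likely that $|J|\le2\pi m$, and for the moment we fix such a $J$.

Now restore bags one at a time. At step $t$ let $z_t$ be the optimum of the bags present. Test the missing bags in index order and restore the first one violated at $z_t$. Stop if there is none, or if $z_t$ does not exist. We claim that it is likely that at most $T$ bags are restored.

Each $z_t$ is a vertex satisfying all bags outside $J$. There are at most $(Km+2D)^D$ ways to specify a vertex, and each involves at most $D$ bags. Condition on those bags, as in the standard sampling bound (see e.g. [12]). The probability that some vertex with $q>L/m$ satisfies all bags outside $J$ is then at most

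$$(Km+2D)^D(1-L/m)^{m/2-D}\le m^{-A}.$$

Next suppose that $t\le T$ and $q(z_1),\dots,q(z_t)\le L/m$. Condition on the bags present and on the outcomes of all earlier tests. The missing bags remain independent, each being conditioned only on satisfying some of the earlier points. Each is thus violated at $z_t$ with probability at most

$$\frac{L/m}{1-TL/m}\le\frac{2L}m.$$

So the process stops at this step with probability at least $(1-2L/m)^{2\pi m}\ge e^{-8k}$. It survives $T$ such steps with probability at most $e^{-L}$, which proves the claim.

Call a set of at most $k$ bags *light* if it is the set of all bags violated at some point of the cube better than $z^*$. The process ends at $z^*$, so it must restore a member of every light set contained in $J$.

Let $s=\lceil8T\pi^{-k}\rceil$, and suppose the training set has $s$ pairwise disjoint light sets. Given the data, these lie in $J$ independently, each with probability at least $\pi^k$. By Chebyshev's inequality, more than $T$ of them do so with probability at least $1/2$. In that case more than $T$ bags are restored.

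By the claim, it is therefore likely that there are no $s$ disjoint light sets. Let $S_0$ be the union of a maximal disjoint family of them. It meets every light set, and its size is at most $ks$, where $\ln(ks)=\mathcal O(k\ln(L/k))=\mathcal O(\xi\ln m)$. □

### 3.2. Subdividing a convex set of solutions

Let $V(z)$ be the set of marked instances *misplaced* at $z$, namely the witnesses that are not inside and the clutter that is not outside. For a marked instance $x$, the set $O_x=\{z:x\in V(z)\}$ is an open halfspace. Every bag violated at $z$ belongs to $E(V(z))$.

For a nonempty set $\Delta\subset\mathbb R^D$ put $V(\Delta)=\bigcap_{z\in\Delta}V(z)$. A bag *kills* $\Delta$ if it is violated at every point of $\Delta$, and $q(\Delta)$ denotes the probability of this. All subsets of $\mathbb R^D$ considered below are semialgebraic.

A hyperplane *crosses* a set if it meets the set without containing it. We use the following form of the cutting lemma.

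*Let $\mu$ be a finite measure on the hyperplanes of $\mathbb R^D$ and let $r\ge1$. Then $\mathbb R^D$ is a union of $\mathcal O(r^D)$ relatively open convex polyhedra, called cells, each crossed by at most a fraction $1/r$ of $\mu$. The closure of each cell is an intersection of $\mathcal O(1)$ closed halfspaces.*

For finite families of hyperplanes this is the theorem of [7] (see also [15, Section 6.5]), taking all faces of the simplices as cells. It extends to measures by passing to a finite approximation [18].

The next result turns instances that are misplaced point by point into instances that are misplaced on whole pieces.

**Theorem 3.** *Let $P$ be $\kappa$-regular and fix $W$. Let $Q$ be a convex set of dimension $j$ on which $F_W(V(z))\ge s>0$. Then $Q$ is a union of $(2K\kappa)^{\mathcal O(1)}$ convex sets $\Delta$, each satisfying $F_W(V(\Delta))\ge s/(2\kappa)^j$.*

**Proof.** We use induction on $j$, the case $j=0$ being trivial. Let $j\ge1$. Increasing $s$ if necessary, we may choose $z_0\in Q$ with $F_W(V(z_0))\le2s$. Put $V_0=V(z_0)$ and $t=s/(2\kappa)^j$.

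Let $\mu(C)$ be the expected number of instances of a bag that lie in $C$, counted only on the event $E(W\cup V_0)\setminus E(W)$. The total mass of $\mu$ is at most $2Ks$. If $C\subset V_0$, every bag in $E(W\cup C)\setminus E(W)$ belongs to that event and has an instance in $C$. Hence $F_W(C)\le\mu(C)$.

Apply the cutting lemma to the boundaries of the halfspaces $O_x$, with the measure $\mu$ and $r=2K(2\kappa)^j$. Fix a cell $\sigma$ meeting $Q$, and let $C$ be the set of instances of $V_0$ whose hyperplane crosses $\sigma$. Then $F_W(C)\le t$. Since $O_x$ is open, we also have

$$x\in V_0\setminus C\ \text{ and }\ O_x\cap\bar\sigma\ne\varnothing\quad\Longrightarrow\quad\sigma\subset O_x.\tag{4}$$

1. Suppose $z_0\in\bar\sigma$, and take $\Delta=\sigma\cap Q$. By (4), $V_0\subset V(\Delta)\cup C$. So (2) gives $F_W(V(\Delta))\ge s/\kappa-t\ge t$.

2. Suppose $z_0\notin\bar\sigma$. The segment from any $z\in\sigma\cap Q$ to $z_0$ leaves $\bar\sigma$ through one of $\mathcal O(1)$ hyperplanes $H$ with $z_0\notin H$. Each set $Q\cap\bar\sigma\cap H$ has dimension less than $j$. By induction it is a union of convex sets $\Delta'$ with $F_W(V(\Delta'))\ge2\kappa t$. Thus $\sigma\cap Q$ is the union of the convex shadows
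$$\Delta=\sigma\cap Q\cap\{z_0+\theta(z'-z_0):\ \theta\ge1,\ z'\in\Delta'\},$$
of which we keep the nonempty ones.

   Let $x\in V(\Delta')\setminus C$ and $z\in\Delta$. The halfspace $O_x$ contains a point $z'\in\Delta'$ of the segment $[z,z_0]$, so it contains $z$ or $z_0$. If it contains $z_0$, then (4) shows that it contains $z$ as well. Hence $V(\Delta')\subset V(\Delta)\cup C$, and (2) gives $F_W(V(\Delta))\ge2t-t=t$.

Each of the at most $D$ levels of the induction multiplies the number of sets by $\mathcal O(r^D)$. □

**Theorem 4.** *Let $P$ be $\kappa$-regular, let $Q$ be convex and let $0<\varepsilon\le\lambda$. Suppose that $u<v$ on $Q$, or that* (U) *holds. Then $Q$ is a union of at most*

$$N=(2K\kappa\lambda/\varepsilon)^{\mathcal O(\kappa^{D+1}\lambda/\varepsilon)}\tag{5}$$

*convex sets $\Delta$, each with one of the following properties.*

1. *$q(\Delta)\ge\lambda$.*
2. *For some $y\in\Delta$, the probability that a bag is violated at $y$ without killing $\Delta$ is at most $2\varepsilon$.*

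**Proof.** We subdivide recursively, starting from $Q$. Let $\Gamma$ be the current convex set, and put $W=V(\Gamma)$, $\varphi=F(W)$ and $\Lambda=4\kappa\lambda$.

Consider the expected counting measure of the *inner* hyperplanes of the clutter instances in the positive bags of $E(W)$. Its mass is at most $K\varphi$. Apply the cutting lemma with $r=K\Lambda/\varepsilon$, and let $\Delta=\Gamma\cap\sigma$ be nonempty for a cell $\sigma$.

A negative bag in $E(W)$ kills $\Delta$. A positive bag in $E(W)$ has no witness inside at any point of $\Delta$. So every bag in $E(W)$ is of at least one of three types:

- (a) it kills $\Delta$;
- (b) it is mixed, and the inner hyperplane of one of its clutter instances crosses $\sigma$;
- (c) it is mixed, and one of its clutter instances is inside throughout $\sigma$.

Type (b) has probability at most $\varepsilon\varphi/\Lambda$.

Suppose first that $\varphi\ge\Lambda$. Under (U) type (c) does not occur. Otherwise $u<v$ on $\Delta$, so the clutter instance in (c) is nowhere outside on $\Delta$ and belongs to $V(\Delta)$. Moreover $W\subset V(\Delta)$, and every unmixed bag in $E(V(\Delta))$ kills $\Delta$. By (3), type (c) has probability at most $\kappa q(\Delta)$. Therefore

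$$\varphi\le(1+\kappa)q(\Delta)+\varphi/2.$$

This gives $q(\Delta)\ge\lambda$, which is property 1.

Suppose next that $\varphi<\Lambda$ and that $F_W(V(y))\le\varepsilon$ for some $y\in\Delta$. A bag violated at $y$ lies in $E(V(y))$ and is not of type (c). If it does not kill $\Delta$, it lies in $E(V(y))\setminus E(W)$ or is of type (b). Each of these has probability at most $\varepsilon$, which is property 2.

In the remaining case $F_W(V(y))>\varepsilon$ throughout $\Delta$. Theorem 3 writes $\Delta$ as a union of convex sets $\Gamma'$ with

$$F(V(\Gamma'))\ge\varphi+\varepsilon/(2\kappa)^D,$$

and we continue with each of them.

The recursion has depth $\mathcal O(\kappa^D\Lambda/\varepsilon)$. Each level multiplies the number of sets by $(2K\kappa\lambda/\varepsilon)^{\mathcal O(1)}$, which proves (5). □

**Remark 2.** The bound (5) depends on $\lambda$ and $\varepsilon$ only through their ratio. We shall need $\varepsilon$ close to $1/m$. At that accuracy a single cutting, or a family of halfspace containers as in [4], would have size polynomial in $m$.

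### 3.3. A Helly-type theorem

**Theorem 5.** *Let $d$ be fixed. Suppose that $P$ satisfies* (R) *or* (U) *and is $\kappa$-regular, with*

$$\kappa\le(\ln m)^{1/(8d+24)},\qquad K\le\exp\sqrt{\ln m}.$$

*Then it is likely that the training set has a certificate of $m^{\mathcal O(\xi)}=m^{o(1)}$ bags.*

**Proof.** Take $\lambda=L/m$ and $\varepsilon=\lambda(\ln m)^{-1/8}$. Since $\kappa^{D+1}\le(\ln m)^{1/8}$, the number in (5) satisfies $\ln N=\mathcal O((\ln m)^{3/4})$.

Call $Q$ *canonical* if it consists of the points of a relatively open simplex, spanned by vertices, that are better than some further vertex. Unless (U) holds, we also require $u<v$ on $Q$. A canonical set is convex and is specified by at most $b=D(D+2)$ hyperplanes. The number of specifications is thus polynomial in $m$, of a degree depending only on $d$.

We claim that the following is likely:

$(\ast)$ if every point of a canonical set $Q$ violates more than $k$ bags, then there are at most $N$ bags such that every point of $Q$ violates one of them.

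Fix a specification and condition on the at most $b$ bags that it involves. This fixes $Q$, while the other bags remain independent with distribution $P$. Subdivide $Q$ by Theorem 4.

A piece with property 1 is killed by none of the other bags with probability at most $(1-\lambda)^{m-b}\le e^{-L/2}$.

For a piece with property 2, consider the other bags that are violated at $y$ without killing the piece. The probability that there are at least $k/2$ of them is at most

$$\Big(\frac{4e\,\varepsilon m}{k}\Big)^{k/2}\le(\ln m)^{-k/20}\le e^{-L}.$$

If there are fewer, and $y$ violates more than $k$ bags in all, then some bag kills the piece, because $k-b\ge k/2$. A union bound over pieces and specifications proves the claim when $a$ is large.

Now assume $(\ast)$ and take $S_0$ from Theorem 2. The hyperplanes of $S_0$ divide the cube into relatively open faces. On each face, every bag of $S_0$ is either satisfied throughout or violated throughout. By Carathéodory's theorem, each face is a union of relatively open simplices spanned by its vertices.

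The points that satisfy $S_0$ and are better than $z^*$ therefore form a union of $(K|S_0|+2D)^{\mathcal O(1)}$ canonical sets. Under (R) these points do have $u<v$, since $z^*$ has. By Theorem 2 each of them violates more than $k$ bags. Adding to $S_0$ the bags given by $(\ast)$ for each canonical set yields a certificate of size $m^{\mathcal O(\xi)}$. □

## 4. A near-linear algorithm in fixed dimension

We use the reweighting scheme of Clarkson [8]. As observed for set covers in [5], it needs only a small set that meets every set of violated constraints. The algorithm uses neither the marks nor any knowledge of $P$.

**Algorithm 1.** Put $\delta=1/(2D+2)$ and give each bag weight 1. Repeat at most $m^{\delta/2}$ times:

1. Draw a sample $R$ of $\lceil m^\delta\rceil$ bags independently, with probabilities proportional to the weights.
2. Compute $z=\operatorname{opt}(R)$ by enumeration.
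3. If $z$ violates no bag, return it. Otherwise double the weight of every violated bag.

If no solution has been returned, solve the whole problem by enumeration.

**Theorem 6.** *Algorithm 1 returns $z^*$ on every input. Under the hypotheses of Theorem 5 its expected running time is $m^{1+o(1)}$. If moreover $K$ is bounded, it can be implemented in expected time $\mathcal O(m\log m)$.*

**Proof.** The point $\operatorname{opt}(R)$ either equals $z^*$ or is better than it, and in the latter case it violates some bag. This proves correctness.

Take $A=2D+2$ in Theorem 5, and suppose that a certificate $S$ of size $m^{o(1)}$ exists. Consider a vertex at which the violated bags carry more than a fraction $m^{-\delta/2}$ of the weight. It satisfies $R$ with probability at most $\exp(-m^{\delta/2})$. There are polynomially many vertices, so it is likely that no round produces such a vertex. The total weight then stays below

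$$m(1+m^{-\delta/2})^{m^{\delta/2}}\le em.$$

Every unsuccessful round doubles the weight of a bag of $S$. After $t$ such rounds, some weight is at least $2^{t/|S|}$. Hence there are at most $|S|\log_2(em)=m^{o(1)}$ of them, and the final enumeration is not reached.

In each round, step 2 takes time $m^{1/2+o(1)}$ and the other steps take $\mathcal O(Km)$. The exceptional events have probability $\mathcal O(m^{-A})$ and cost $\mathcal O((Km)^{D+1})$, so they contribute $\mathcal O(1)$ to the expectation.

For bounded $K$ we use partition trees [14]. In fixed dimension $j$, after $\mathcal O(m\log m)$ preprocessing of $m$ points, they report the points in a query simplex in time $m^{1-1/j}(\log m)^{\mathcal O(1)}$ plus the size of the output.

Pad each bag to size $K$ by repetition, and represent it by the point of $\mathbb R^{K(d+1)}$ that lists the vectors $(x,\|x\|^2)$. For either label, the violated bags are described by $K$ linear inequalities, so $\mathcal O(1)$ queries report them. By the weight bound there are at most $em^{1-\delta/2}$ of them. With the weights kept in a balanced tree, a round takes time $m^{1-\Omega(1)}$, and the preprocessing dominates. □

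By Theorem 1, the result applies under (R) or (U) to $\kappa$-exposed distributions within the limits of Theorem 5. It also applies to all two-stage distributions with $K\le(\log_2\ln m)/(8d+24)$.

## 5. Limits of the approach

### 5.1. Encoding affine inequalities

Let $d=2p+1$ and write $x_0=(y,h)$, where $y=(y_1,\dots,y_p)\in(\mathbb R^2)^p$ and $h\in\mathbb R$. Encoding one choice in each of $p$ orthogonal planes is a familiar device, see e.g. [13].

Let $\ell(y)=\ell(0)-2w^\top y$ be affine, with $|\ell(0)|\le1/2$ and $\|w\|\le1/2$. Define the instance $x_\ell=(w,s)$, where $s=(1+\ell(0)-\|w\|^2)^{1/2}<2$. Then

$$\|x_\ell\|^2-2x_\ell^\top x_0=1+\ell(y)-2sh.$$

We mark instances by the open unit ball, so (R) holds and $x_\ell$ is a witness exactly when $\ell(0)<0$.

For small $\rho>0$, the *frame* consists of the negative singleton bags $(0,\pm1)$ and the positive singleton bags $(0,\pm\sqrt{1-\rho})$. It forces $v\le1-2|h|$ and $u\ge1-\rho$. This has two consequences.

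- The objective is at most $\rho$, with equality only at $(h,u,v)=(0,1-\rho,1)$. There $x_\ell$ is inside if and only if $\ell(y)\le-\rho$, and outside if and only if $\ell(y)\ge0$.
- If $u<v$, then $|h|\le\rho/2$, so $x_\ell$ can be inside only if $\ell(y)\le2\rho$.

For $n\ge2$, let $e_1,\dots,e_n$ be the unit vectors of the plane at angles $1/n,2/n,\dots,1$. Put $\eta=(1-\cos(1/n))/3$ and $\rho=\eta/32$. An interval $I$ of indices spans an arc, with midpoint $e_I$ and half-angle $\psi_I$. For $1\le i\le p$ define

$$\ell_{i,I}(y)=\tfrac14\big(\cos\psi_I-\eta-e_I^\top y_i\big).$$

If $y_i=e_j$ with $j\in I$, this is at most $-\eta/4$, with equality when $I=\{j\}$. If $y_i=0$, or $y_i=e_j$ with $j\notin I$, it is at least $\eta/2$. We write $\ell_{i,j}$ for $\ell_{i,\{j\}}$.

The objects below are sets of at most three instances. A bag drawn from an object is *full* if it contains all of them.

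### 5.2. Local optima

**Theorem 7.** *For fixed $d=2p+1\ge3$ and large $m$, there is a two-stage distribution with $K=2$ satisfying* (R) *for which the expected number of local, nonglobal optima of* (1) *is $\Omega(m^p)$. They lie in distinct connected components of the set of feasible points with positive objective.*

**Proof.** Take $n=m$. The one-point objects are the four frame points and, for each coordinate $t$ of $y$, the two witnesses $x_\ell$ with $\ell=-\rho\pm\rho t/4$. They share probability $1/2$ equally. The other half is shared equally by the $pm$ objects

$$B_{i,j}=\{x_{\eta/4-\ell_{i,j}},\ x_{\ell_{i,j}}\}.$$

A bag consists of two independent uniform draws from its object.

Call $(j_1,\dots,j_p)$ *lucky* if all one-point objects are drawn and each $B_{i,j_i}$ yields exactly one bag, which is full. The probability of this is bounded away from 0, so the expected number of lucky tuples is $\Omega(m^p)$.

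For a lucky tuple, the point with $y_i=e_{j_i}$ and $(h,u,v)=(0,1-3\rho/4,1)$ is feasible. A feasible point with $u<v$ must have $\ell_{i,j_i}\le2\rho$ or $\ell_{i,j_i}\ge\eta/4-2\rho$, so $\ell_{i,j_i}\ne\eta/8$. Different lucky tuples therefore give different components, and none of these contains a point with $y=0$.

The one-point objects make the feasible points with objective at least $\rho/2$ a compact union of polytopes. So each of these components contains a local optimum. The global optimum has value $\rho$ and is attained only at $y=0$. □

### 5.3. Stronger dependence

In the multicolored independent set problem, a graph has $p$ classes of $n$ vertices. One asks for pairwise nonadjacent vertices, one from each class. The randomized Exponential Time Hypothesis (ETH) implies that, for some $c_0>0$ and every sufficiently large fixed $p$, no bounded-error algorithm solves this problem in time $\mathcal O(n^{c_0p})$. This follows from the standard reduction from 3-coloring, see [9, Chapter 14].

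**Theorem 8.** *Assume randomized ETH. There is an absolute constant $c_1>0$ such that the following holds for every sufficiently large fixed $d$. For neither class below is there an algorithm that computes the optimal value of* (1)*, for rational data, in expected bit complexity $\mathcal O(m^{c_1d})$ on all distributions of the class that satisfy* (R)*:*

1. *the $(\ln m)^3$-exposed distributions with $K=3$;*
2. *the two-stage distributions with $K=\lceil8\ln\ln m\rceil$.*

**Proof.** Let $d=2p+1$; for even $d$, add a zero coordinate to every instance. Take a graph as above, with $n$ a power of 2. Denote vertex $j$ of class $i$ by $(i,j)$. Form the following objects:

- the four frame points, as singletons;
- for each class $i$, the pair $\{x_{-\rho/2},\,x_{\ell_{i,\{1,\dots,n\}}}\}$, where $-\rho/2$ denotes a constant function;
- for each class $i$ and each dyadic interval $I$ with halves $I'$ and $I''$, the triple $\{x_{-\ell_{i,I}},\,x_{\ell_{i,I'}},\,x_{\ell_{i,I''}}\}$;
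- for each edge between $(i,j)$ and $(i',j')$ with $i\ne i'$, the singleton $\{x_{-\ell_{i,j}-\ell_{i',j'}}\}$.

Outside the frame, the first point of each object is a witness and the others are clutter. Let $N_0=\mathcal O(n^2)$ be the number of objects, and put $m=\lceil4N_0\ln N_0\rceil$. Each bag comes from a uniformly chosen object.

For class 1, an object with both marks yields only its clutter with probability $(\ln m)^{-3}$. In all other cases the bag is the whole object. This distribution is $(\ln m)^3$-exposed.

For class 2, the bag consists of $K$ independent uniform draws from the object. It fails to be full with probability at most $3(2/3)^K$.

In both classes a bag is full with probability at least $1-3(\ln m)^{-3}$. Hence, with probability $1-o(1)$, every object yields a full bag. Assume this from now on.

Suppose the optimal value is $\rho$, attained at $y$. Then $x_{-\rho/2}$ is not inside, so $\ell_{i,\{1,\dots,n\}}(y)<0$ for each $i$. Whenever $\ell_{i,I}(y)<0$, the triple of $I$ forces the same inequality for one of its halves. We thus reach indices $j_i$ with $\ell_{i,j_i}(y)<0$. The edge objects show that the vertices $(i,j_i)$ are pairwise nonadjacent.

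Conversely, fix an independent set $\{(i,j_i)\}$ in advance, and take $y_i=e_{j_i}$ and $(h,u,v)=(0,1-\rho,1)$. Instances are misplaced only in the pairs and in the triples with $j_i\in I$. There are $p(1+\log_2n)$ such objects, and their full bags are satisfied. The expected number of bags from them that are not full is at most

$$\frac m{N_0}\cdot p(1+\log_2n)\cdot\frac3{(\ln m)^3}=o(1).$$

So with probability $1-o(1)$ the point is feasible and the optimal value is $\rho$.

To obtain rational data, first round the vectors $e_I$, and adjust $\rho$ so that $\sqrt{1-\rho}$ is rational. Then round the last coordinates of the instances $x_\ell$, which changes each $\ell$ only by a constant. The inequalities used for these instances have slack $\Omega(\rho)$, so $\mathcal O(\log n)$ bits per coordinate suffice.

Since $m=\mathcal O(n^3)$, an algorithm with expected time $\mathcal O(m^{c_1d})$ would decide the graph problem with bounded error in time $\mathcal O(n^{3c_1d}+n^3)$. For small $c_1$ and large $p$ this contradicts randomized ETH. □

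Under this hypothesis, Theorems 6 and 8 place the loss of near-linear solvability at a fixed power of $\ln m$ for the exposure parameter, and at bag size $\Theta(\ln\ln m)$ for two-stage sampling. The results are asymptotic: $\xi$ tends to 0 very slowly, and we make no claim about running times on data sets of practical size. It remains open whether, for fixed $d$, $K$ and $\kappa$, the size of the smallest certificate stays bounded in probability as $m$ grows.
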